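# An Approximate Max-Flow Min-Cut Theorem for Dynamic Flow Networks with Finite Storage and Markovian Disruptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cut formulas give the throughput of a randomly disrupted flow network when storage is unlimited or left unused. This paper treats the range in between, where congestion spills back. We consider acyclic single-commodity networks whose sending and receiving flows switch with an observed finite Markov chain. We introduce the *min-moving-cut capacity*, the value of a linear program of size polynomial in the numbers of links and modes. Let $N$ be the number of links times the ratio of the largest to the smallest storage. We show that (i) no nonanticipative control exceeds this capacity; (ii) for fixed $\varepsilon$, a control that measures no densities attains a $1-\varepsilon$ fraction of it once storage is enlarged by a factor $\exp(O(\sqrt{\log N\log\log N}))=N^{o(1)}$; (iii) for concave sending and receiving flows, the optimal throughput with the original storage is within such a factor of the capacity. These factors do not depend on the flow capacities, the number of modes or the switching rates. We also give line networks in which the capacity exceeds the optimal throughput by a factor logarithmic in the number of links.

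## 1. Introduction

### 1.1 Motivation

A road, data or production network rides out a disruption in two ways. It sends traffic around the failed links, and it stores traffic until they recover. The max-flow min-cut theorem measures the first ability. The second is harder to measure, because a full link blocks its upstream neighbors and couples the densities across the network.

Tang and Jin [1] studied networks whose disruptions follow a Markov chain and identified two benchmarks. With infinite storage and unrestricted receiving flows, an open-loop control attains the *min-expected-cut capacity* (MECC). When the disruptions cap the sending and receiving flows and are observed, a mode-dependent control attains the *expected-min-cut capacity* (EMCC). Neither number involves the storage or the duration of disruptions, and their ratio is unbounded. For general finite storage, [1] gives lower bounds on throughput. It leaves open both upper bounds and control design for large networks.

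This paper gives a capacity that connects the two benchmarks and determines the optimal throughput up to a subpolynomial factor.

### 1.2 Related work

With constant capacities, monotone distributed routing attains the min-cut capacity even with finite storage [2]. With time-varying capacities known in advance, Anderson, Nash and Philpott [3] proved an exact theorem in which a cut moves over time and pays for the storage it passes. A controller that does not know the future cannot in general attain that value.

For random capacities, exact solutions exist for a single buffer [4]. For longer lines the state space grows exponentially, and approximations are used [5]. Backpressure methods approach the infinite-storage optimum as the buffers of a fixed network grow [6]. The closest general guarantee that we know is due to Awerbuch, Brinkmann and Scheideler [7], building on [8]. In a packet model, they obtain a $1-\varepsilon$ fraction of the best offline throughput with buffers larger by a factor of order $1/\varepsilon$ times the route length. Their benchmark is stronger than ours, and their factor can be linear in the network size.

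Bounding performance by linear programs in stationary moments is a standard idea [9], [10]. Brown and Zhang [11] use a fluid relaxation conditioned on a Markov signal for weakly coupled dynamic programs. Our upper bound is of this kind. The new part is the converse, which turns conditional means into flows that respect all storage limits together.

The proof borrows two tools. Convex Lyapunov functions for products of random stochastic matrices appear in Touri and Nedić [12], and the $\ell_1$ contraction of monotone flow networks appears in [2].

### 1.3 Our contributions

We address two questions:

1. Which computable quantity replaces the min-cut capacity when storage is finite?
2. Which control comes close to it?

For the first, we let a fractional cut depend on the mode and charge it for its *expected* motion. The minimum cost equals the value of a flow program and bounds the throughput of every nonanticipative control. It equals the EMCC at zero storage. It equals the MECC at large storage if receiving capacities do not bind (Theorem 1). It can overestimate the throughput by a logarithmic factor, even in a line (Theorem 2).

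For the second, we construct a control from nested linear filters driven by the mode. It attains nearly the full capacity with $N^{o(1)}$ times the storage, where $N$ is the number of links times the ratio of extreme storages. For concave flows, it attains an $N^{-o(1)}$ fraction with the original storage (Theorem 3). Disruptions may be correlated in any way across links. Faults of density sensors do not affect the control, but it needs the correct mode. A bicriteria approximation for storage allocation follows (Corollary 1).

Section 2 states the model. Section 3 analyzes the capacity, Section 4 designs the control, and Section 5 lists what remains open.

## 2. Dynamic flow network with finite storage

### 2.1 Flows, control laws and disruptions

We use the flow model of [1]. The network is acyclic, with one origin, one destination and a set $\mathcal E$ of $n\ge2$ links. A constant demand $\alpha$ enters the origin link $o$, which has infinite storage. Each link $e\in\mathcal E':=\mathcal E\setminus\{o\}$ has storage $b_e\in(0,\infty)$.

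Let $\mathcal E_v^-$ and $\mathcal E_v^+$ be the links entering and leaving node $v$. A dummy link $d$ follows the destination. For a vector $u$ indexed by pairs $(i,j)$ of consecutive links, write
$$u_e^{\rm in}=\sum_i u_{ie},\qquad u_e^{\rm out}=\sum_j u_{ej}.$$

The mode $S(t)$ is an irreducible finite Markov chain with generator $\Lambda=(\lambda_{ss'})$ and stationary law $p$. The diagonal entries are $\lambda_{ss}=-\sum_{s'\ne s}\lambda_{ss'}$.

**Assumption 1.** Each sending flow $f_e(s,\cdot)$ is Lipschitz, bounded and nondecreasing, and vanishes at $0$. For $e\in\mathcal E'$, each receiving flow $r_e(s,\cdot)$ is Lipschitz and nonincreasing, and vanishes at $b_e$.

The sending and receiving capacities are $F_{se}=\sup_x f_e(s,x)$ and $R_{se}=r_e(s,0)$.

A *control* is a nonnegative process $\mu_{ij}(t)$ adapted to a filtration in which $S$ is Markov. It may use the whole history of modes and densities. The actual flows are
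$$
q_{ij}=\min\Big\{\mu_{ij},\ \frac{\mu_{ij}}{\mu_i^{\rm out}}f_i(S,X_i),\ \frac{\mu_{ij}}{\mu_j^{\rm in}}r_j(S,X_j)\Big\}\quad(j\ne d),\qquad q_{id}=f_i(S,X_i),\tag{1}
$$
with $0/0=0$. The densities satisfy $\dot X_o=\alpha-q_o^{\rm out}$ and $\dot X_e=q_e^{\rm in}-q_e^{\rm out}$ for $e\in\mathcal E'$.

For $K\ge2$, the *$K$-enlarged network* gives each $e\in\mathcal E'$ the storage $Kb_e$ and the flows
$$f_e(s,\min\{x,b_e\}),\qquad r_e\big(s,(x-(K-1)b_e)^+\big).$$
Its capacities $F,R$ are unchanged. In the cell transmission model, this multiplies the jam densities by $K$.

### 2.2 Stability and resiliency

The network is *stable* if there is $Z<\infty$ such that, for every initial condition,
$$
\limsup_{t\to\infty}\frac1t\int_0^t\mathbb E|X(\tau)|\,d\tau\le Z.\tag{2}
$$
The *optimal throughput* $\alpha^*$ is the supremum of the demands for which some control makes the network stable. We write $\alpha_K^*$ for the optimal throughput of the $K$-enlarged network. Dividing a throughput by the nominal min-cut capacity gives the resiliency score of [1].

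## 3. Resiliency analysis

### 3.1 Main results

Consider the following program in mode-dependent flows $u(s)\ge0$ and densities $m(s)$:
$$
\begin{aligned}
(\mathrm P)\quad C(b):=\max\ &\sum_s p_s u_o^{\rm out}(s)\\
\text{s.t. }\ &u_e^{\rm out}(s)\le F_{se} &&(e\in\mathcal E),\\
&u_e^{\rm in}(s)\le R_{se},\quad 0\le m_e(s)\le b_e&&(e\in\mathcal E'),\\
&p_s\big(u_e^{\rm in}(s)-u_e^{\rm out}(s)\big)+\sum_{s'}p_{s'}\lambda_{s's}m_e(s')=0&&(e\in\mathcal E').
\end{aligned}\tag{3}
$$
We call the last constraint the *balance equation*. It lets a link fill in some modes and drain in others.

For $U\subseteq\mathcal E$ containing $o$, define the cut capacity
$$
c_s(U)=\sum_v\min\Big\{\sum_{i\in\mathcal E_v^-\cap U}F_{si},\ \sum_{j\in\mathcal E_v^+\setminus U}R_{sj}\Big\},
$$
where the second sum is $\infty$ at the destination. A *moving cut* is a family $y(s)\in[0,1]^{\mathcal E}$ with $y_o(s)=1$. Its cost is
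$$
\sum_s p_s\Big[\int_0^1c_s(\{e:y_e(s)>\zeta\})\,d\zeta+\frac12\sum_{e\in\mathcal E'}b_e\,|(\Lambda y_e)(s)|\Big].\tag{4}
$$
The *min-moving-cut capacity* is the minimum of (4).

**Theorem 1 (Upper bound).** *Consider an acyclic network satisfying Assumption 1.*

1. *The min-moving-cut capacity equals $C(b)$.*
2. *$\alpha^*\le C(b)$.*
3. *$C(0)$ is the EMCC for the link capacities $\min\{F_{se},R_{se}\}$, with $R_{so}=\infty$. If $R_{sj}\ge\sum_{i\in\mathcal E_v^-}F_{si}$ for all $s$, $v$ and $j\in\mathcal E_v^+$, then for all sufficiently large $b$, $C(b)$ is the MECC for the link capacities $F_{se}$.*

This upper bound cannot be matched within a universal constant.

**Theorem 2 (Flow–cut gap).** *There is an absolute constant $c_1$ with the following property. For every $h\ge1$, some line of $n=2^h$ links, with concave flows satisfying Assumption 1 and $b_{\max}/b_{\min}\le(4h^2)^h$, has*
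$$\alpha^*\le c_1\,C(b)/h,\qquad C(b)>0.$$

### 3.2 Example

Let one link $e$ with storage $b$ and receiving capacity $1$ follow the origin link. Two modes alternate at rate $\lambda$. Only $o$ can send in mode 0, and only $e$ can send in mode 1. Both sending capacities are $1$.

The EMCC is $0$ and the MECC is $1/2$. The balance equation gives $u_o^{\rm out}(0)=\lambda(m_e(0)-m_e(1))$, so
$$C(b)=\tfrac12\min\{1,\lambda b\}.$$
If $\lambda b\ge1$, a constant cut is optimal. Otherwise an optimal cut is $y_e(0)=1$, $y_e(1)=0$. It always crosses the disrupted link and pays only for moving.

### 3.3 Proof of Theorem 1

*Part 1.* Attach a multiplier $-y_e(s)$ to each balance equation, and put $y_o=1$, $y_d=0$. The Lagrangian is
$$
\sum_sp_s\Big[\sum_{(i,j)}u_{ij}(s)\big(y_i(s)-y_j(s)\big)-\sum_e m_e(s)(\Lambda y_e)(s)\Big].
$$
Maximizing over $m$ gives $\sum_{s,e}p_sb_e(\Lambda y_e)^-(s)$. This is the second term of (4), because $\sum_sp_s(\Lambda y_e)(s)=0$.

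We may restrict $y$ to $[0,1]$. Indeed, $\Lambda(y_e\vee0)$ is nonnegative where $y_e\le0$ and is at least $\Lambda y_e$ elsewhere. So truncation at $0$ does not increase the second term, and truncation at $1$ is symmetric. Neither truncation increases $(y_i-y_j)^+$, so neither increases the maximum over $u$.

That maximum separates over modes and nodes. Since $(y_i-y_j)^+=\int_0^1\mathbf 1\{y_i>\zeta\ge y_j\}\,d\zeta$, it is at most the first term of (4). For equality, order the incoming links of a node by decreasing $y$ and the outgoing links by increasing $y$. Match their capacities in these orders while $y_i>y_j$. This attains the minimum in $c_s$ for every $\zeta$ at once. Linear programming duality completes the proof.

*Part 2.* Take a stabilizing control. Dynkin's formula gives
$$
\mathbb E\big[X_e\mathbf 1_{\{S=s\}}\big]\Big|_0^t=\mathbb E\int_0^t\big[(q_e^{\rm in}-q_e^{\rm out})\mathbf 1_{\{S=s\}}+X_e\lambda_{Ss}\big]\,d\tau .
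$$
The left side is bounded for $e\in\mathcal E'$. By (2), $\mathbb EX_o(t)/t\to0$ along some sequence $t\to\infty$. Along a subsequence, the averages
$$\frac1{p_st}\mathbb E\int_0^tq\,\mathbf 1_{\{S=s\}}\,d\tau,\qquad \frac1{p_st}\mathbb E\int_0^tX_e\mathbf 1_{\{S=s\}}\,d\tau\quad(e\in\mathcal E')$$
converge to a feasible point of (P). Its value is $\alpha$.

*Part 3.* At $b=0$, (P) is a separate maximum flow problem in each mode.

For any $b$, summing the balance equation over $s$ shows that the mean flow is conserved. Hence $C(b)$ is at most the MECC for $F$. Conversely, let $\bar u$ be a maximum flow for the capacities $\bar F_i=\sum_sp_sF_{si}$, and put $u_{ij}(s)=\bar u_{ij}F_{si}/\bar F_i$. This satisfies the capacity constraints under the stated condition. The range of $\Lambda^{\mathsf T}$ consists of the vectors with sum zero, so the balance equation has a solution $m$. Adding a constant makes $m$ nonnegative, and it is feasible for large $b$. ∎

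### 3.4 Proof of Theorem 2

Number both the links and the modes $0,\dots,n-1$, with $o=0$. Write a mode in binary digits $\sigma_1,\dots,\sigma_h\in\{\pm1\}$, least significant first. Put $\Theta=4h^2$. The digits flip independently, digit $k$ at rate $\nu_k=(2\Theta)^{-k}$.

For $i\ge1$, let $k(i)$ be the highest digit in which $i-1$ and $i$ differ. Set
$$b_i=4\Theta^{k(i)},\qquad f_i(s,x)=\mathbf 1_{\{s=i\}}\min\{x,1\},\qquad r_i(s,x)=\min\{b_i-x,1\},$$
and use the same formula for $f_0$.

*The capacity.* Take $u_i^{\rm out}(s)=\mathbf 1_{\{s=i\}}$. The balance equation becomes $\Lambda m_i=\mathbf 1_{\{s=i\}}-\mathbf 1_{\{s=i-1\}}$. The function $\chi_A=\prod_{a\in A}\sigma_a$ is an eigenfunction of $\Lambda$ with eigenvalue $-2\sum_{a\in A}\nu_a$. Therefore
$$
m_i=\frac{b_i}2+2^{-h}\sum_{A\ne\varnothing}\frac{\chi_A(i-1)-\chi_A(i)}{2\sum_{a\in A}\nu_a}\,\chi_A
$$
is a solution. Only sets with $\min A\le k(i)$ contribute, and $2^{h-a}$ sets have minimum $a$. Thus
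$$|m_i-b_i/2|\le\sum_{a\le k(i)}2^{-a}/\nu_a\le2\Theta^{k(i)}=b_i/2.$$
So this point is feasible. The origin cannot send more, and hence $C(b)=2^{-h}$.

*A pathwise bound.* Let $A_i(t)$ be the cumulative outflow of link $i$, so that $|A_{i-1}-A_i|\le b_i$. Let $I(t)$ be any piecewise constant link index. Between moves of $I$, the quantity $A_{I(t)}(t)$ grows at rate at most $\mathbf 1_{\{S=I\}}$. Changing digit $k$ of $I$ increases it by at most
$$\beta_k=\sum_{a\le k}2^{k-a}\,4\Theta^a\le8\Theta^k.$$
Note that $\beta_k\nu_k\le8\cdot2^{-k}$. If $(S,I)$ is stationary, every stabilizable demand therefore satisfies
$$
\alpha\le\Pr\{S=I\}+\sum_k\beta_k\cdot(\text{mean rate of changes of digit }k\text{ of }I).\tag{5}
$$
The index $I$ may depend on the future.

*The choice of $I$.* For a stationary sign process $\sigma$ flipping at unit rate, let $\Gamma(\tau)=\mathbb E|\tau^{-1}\int_0^\tau\sigma|$. This function is continuous and positive, and $\Gamma(0+)=1$. By the central limit theorem and the bounded second moments, $\sqrt\tau\,\Gamma(\tau)\to\sqrt{2/\pi}$. So there is an absolute constant $c_0>0$ such that, for $\delta_k=2/(k+3)$, some $\tau_k\ge c_0/\delta_k^2$ has $\Gamma(\tau_k)=\delta_k$.

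For each $k$, divide time into windows of length $\tau_k/\nu_k$, with an independent uniform offset. Let $g_k(t)$ be the value that $\sigma_k$ takes for the smaller part of the current window. Say that digit $k$ *matches* if $g_k=\sigma_k$. The digits match independently, with probabilities $(1-\delta_k)/2$. All digits above $k$ therefore match with probability $2^{k-h}\pi_k$, where
$$\pi_k=\prod_{a>k}(1-\delta_a)=\frac{(k+2)(k+3)}{(h+2)(h+3)}.$$

Let digit $k$ of $I$ be $g_k$ when all digits above $k$ match, and $+1$ otherwise. Then $S=I$ exactly when all digits match, which has probability $2^{-h}\pi_0$. Digit $k$ of $I$ can change in two ways.

- One of its windows ends while all higher digits match. This has rate $2^{k-h}\pi_k\nu_k/\tau_k$.
- A higher digit flips, or one of its windows ends, while the other digits above $k$ match. This has rate at most $2^{k-h+1}\sum_{a>k}\nu_a(1+1/\tau_a)=O(2^{k-h}\nu_k/\Theta)$.

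Since $\pi_k\delta_k^2\le4/h^2$, (5) gives
$$
\alpha^*\le2^{-h}\Big[\pi_0+\frac8{c_0}\sum_k\pi_k\delta_k^2+O(h/\Theta)\Big]=O(2^{-h}/h).\qquad∎
$$

## 4. Resilient control design

### 4.1 Main results

Let $b_{\min}$ and $b_{\max}$ be the extreme storages in $\mathcal E'$.

**Theorem 3 (Max-flow min-moving-cut).** *There is an absolute constant $c_2$ with the following property. For $N\ge2$ and $\varepsilon\in(0,1/2]$, put $\ell=\ln(160N^2/\varepsilon)$. There is a factor*
$$K=K(N,\varepsilon)\le\exp\big(c_2\sqrt{\ell\ln(\ell/\varepsilon)}\big)$$
*such that every acyclic network satisfying Assumption 1 and $n\,b_{\max}/b_{\min}\le N$ obeys the following bounds.*

*(a) $\alpha_K^*\ge(1-\varepsilon)\,C(b)$.*

*(b) If $f_e(s,\cdot)$ and $r_e(s,\cdot)$ are concave for all $s$ and $e\in\mathcal E'$, then $\alpha^*\ge(1-\varepsilon)\,C(b)/K$.*

*Both bounds are achieved by controls that depend only on the history of the mode.*

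For concave flows, Theorems 1 and 3 give
$$C(b)\,e^{-O(\sqrt{\log N\log\log N})}\le\alpha^*\le C(b).$$
Concavity holds for the cell transmission model.

The storages enter (P) linearly, so they can be treated as variables. The resulting guarantee does not involve a storage ratio.

**Corollary 1 (Storage allocation).** *Fix the acyclic graph, the mode process, the capacities $F,R$ and a target $\alpha$. Suppose that the linear program*
$$\beta=\min\Big\{\sum_eb_e:\ b\ge0,\ C(b)\ge\alpha\Big\}$$
*has a finite positive value, attained at $b$. Every network with these data that satisfies Assumption 1 and has optimal throughput at least $\alpha$ uses total storage at least $\beta$.*

*Conversely, take any such data with storages $b_e+\beta/n$ and flows satisfying Assumption 1, and let $K=K(n^2+n,\varepsilon)$. The $K$-enlarged network has total storage at most $2K\beta$ and optimal throughput at least $(1-\varepsilon)\alpha$. For fixed $\varepsilon$, $K=n^{o(1)}$.*

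*Proof.* The first claim is Theorem 1. The storages $b_e+\beta/n$ have ratio at most $n+1$, and $C$ is nondecreasing. Apply Theorem 3(a). ∎

### 4.2 Construction of the control

Let $(u,m)$ solve (P), with value $C>0$. The flows $u(S(t))$ keep the conditional mean densities in range, but the densities themselves can drift without bound. We correct this on successively longer time scales.

**Change of clock.** Choose the unit of mass so that $b_{\min}=1$. Put
$$\psi(s)=C+\sum_{(i,j)}u_{ij}(s),\qquad\bar\psi=\sum_sp_s\psi(s).$$
The mean flow is conserved and the network is acyclic, so each link carries a mean flow of at most $C$. Hence $\bar\psi\le(n+1)C\le2NC$.

Measure time by $\int_0^t\psi(S(\tau))\,d\tau$. In this clock the mode has generator $\lambda_{ss'}/\psi(s)$ and stationary law $p_s\psi(s)/\bar\psi$. The pair $(\tilde u,m)$ with $\tilde u=u/\psi$ satisfies the balance equation of this chain. Moreover,
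$$
\tilde u_e^{\rm in}\le1,\qquad\tilde u_e^{\rm out}\le1,\qquad\tilde C:=\mathbb E\,\tilde u_o^{\rm out}(S)=C/\bar\psi\ge\frac1{2N}.\tag{6}
$$
In this subsection and in Appendix A we use the new clock and take $S$ stationary.

**Definition 1.** Let $W$ be a positive integer and $T>0$. A *$(W,T)$-schedule* assigns to each mode path on $[0,T]$ bounded flows $\phi_{ij}(t)\ge0$ and contents $Y_e(t)>0$ for $e\in\mathcal E'$. These depend only on the path up to time $t$, and they satisfy:

- **(S1)** $\dot Y_e=\phi_e^{\rm in}-\phi_e^{\rm out}$, $\ \phi_{oj}(t)=\tilde u_{oj}(S(t))$, and $Y(0)=Wb+m(S(0))$;
- **(S2)** $\mathbb E[Y(T)\mid S(T)]=Wb+m(S(T))$.

The schedule is *$(\kappa,\delta)$-accurate* if, with probability at least $1-\delta$,
$$Y(t)\le3Wb\quad\text{and}\quad\phi(t)\le\kappa\,\tilde u(S(t))\quad\text{for all }t\in[0,T].$$
Paths on which these bounds hold are called *good*.

**The first schedule.** The flows $\phi(t)=\tilde u(S(t))$ form a $(1,\frac12)$-schedule that is $(1,0)$-accurate. By (6), $|\dot Y_e|\le1$, so $Y_e$ stays in $[b_e-\frac12,\,2b_e+\frac12]$. For (S2), the moments $\mathbb E[Y_e(t)\mathbf 1_{\{S(t)=s\}}]$ solve a linear differential equation. By the balance equation, they start at an equilibrium.

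**Extending a schedule.** Take a $(W,T)$-schedule and an integer $\rho\ge3$. Put
$$W'=\rho W,\qquad v(s)=Wb+m(s),\qquad V(s)=W'b+m(s),\qquad H=(W'-W)b.$$
Divide $[0,W^2T]$ into $W^2$ blocks of length $T$. Write $S_k=S(kT)$, and start with $Z^0=V(S_0)$.

At time $kT$, form the concentrations $z_e^k=Z_e^k/V_e(S_k)$. Run the given schedule $(\phi,Y)$ afresh on the next block, and let it carry these concentrations:
$$
Y_e\dot w_e=\sum_i\phi_{ie}(w_i-w_e),\qquad w(kT)=z^k,\qquad w_o\equiv1.\tag{7}
$$
Define
$$
\phi'_{ij}=\phi_{ij}w_i,\qquad Y'_e=H_ez_e^k+Y_ew_e,\tag{8}
$$
and let $Z^{k+1}$ be the value of $Y'$ at the end of the block. Thus a large part of each link's content is held in reserve during a block, and the two parts are mixed when it ends.

The following lemma is the core of the proof. It is proved in Appendix A.

**Lemma 1.** *Let $0<\eta\le1/10$, $L\ge1$ and $\gamma=\eta/L$. Suppose that*
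$$\rho\ge40/\gamma^2,\qquad2N+W^2T\le\eta e^L.$$
*If the given schedule is $(\kappa,\delta)$-accurate, then $(\phi',Y')$ is a $(\rho W,W^2T)$-schedule that is $\big(e^{5\eta}\kappa,\ W^2(\delta+2ne^{-L})\big)$-accurate.*

Each extension multiplies the storage by the same factor $\rho$, but multiplies the horizon by $W^2$, which keeps growing. After $J$ extensions, the storage factor is $\rho^J$ and the horizon is of order $\rho^{J(J-1)}$.

Equations (7)–(8) are local. Each link keeps $O(J)$ numbers and reads those of its upstream neighbors. The mode is the only global signal.

### 4.3 Proof of Theorem 3

*Step 1: Parameters.* Note that $\ell>7$. Set
$$
\eta=\frac{\varepsilon}{20\ell},\qquad L=200\ell,\qquad\rho=\Big\lceil\frac{40L^2}{\eta^2}\Big\rceil,\qquad J=2+\Big\lceil\sqrt{\ell/\ln\rho}\,\Big\rceil .
$$
Then $\rho=\lceil6.4\cdot10^8\,\ell^4/\varepsilon^2\rceil$, so $20\le\ln\rho\le7\ell$. It follows that
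$$J\le\ell,\qquad\rho^{J(J-2)}\ge e^\ell,\qquad\rho^{J^2}\le\rho^{18}e^{2\ell}\le e^{128\ell}.$$
Also $2N\le e^\ell$ and $1/\eta\le e^{2\ell}$.

The hypotheses of Lemma 1 therefore hold for $J$ successive extensions of the first schedule. We obtain a $(\kappa,\delta)$-accurate schedule with $W=\rho^J$ and $T=\frac12\rho^{J(J-1)}$, where
$$
\kappa\le e^{\varepsilon/4},\qquad\delta\le2nJe^{128\ell-L}\le\frac{\varepsilon}{8N},\qquad\frac TW\ge\frac{80N^2}{\varepsilon}.\tag{9}
$$
Put $K=9W$. Then
$$\ln K\le\ln9+3\ln\rho+\sqrt{\ell\ln\rho}\le10\sqrt{\ell\ln\rho}.$$
Since $\ln\rho=O(\ln(\ell/\varepsilon))$, this is the required bound.

*Step 2: The control.* Restart the schedule after every $T$ units of the new clock, and call these intervals *cycles*. In real time, apply $\mu=\theta\,\psi(S)\,\phi$. For the analysis, define reference densities $\hat x$ as follows:

- in case (a), $\theta=e^{-\varepsilon/4}$ and $\hat x=b+\theta Y$;
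- in case (b), $\theta=1/K$ and $\hat x=b/3+\theta Y$.

Within a cycle, $d\hat x_e/dt=\mu_e^{\rm in}-\mu_e^{\rm out}$. On a good cycle, $\mu\le\theta\kappa\,u(S)$.

In case (a), $\hat x_e\in[b_e,(K-1)b_e]$ on a good cycle. There the enlarged link has its full capacities, and $\theta\kappa\le1$. In case (b), $\hat x_e\in[b_e/3,2b_e/3]$. There concavity gives $f_e\ge F_{se}/3$ and $r_e\ge R_{se}/3$, while $\theta\kappa\le1/3$. In both cases, on a good cycle,
$$
\mu_e^{\rm out}\le f_e(S,\hat x_e),\qquad\mu_e^{\rm in}\le r_e(S,\hat x_e)\qquad(e\in\mathcal E').\tag{10}
$$

The actual densities need not equal $\hat x$. The next lemma, proved in Appendix B, bounds the resulting loss. Let $B$ be the total storage of the links in $\mathcal E'$ in the network being controlled.

**Lemma 2.** *Suppose that, on some time interval, $\hat x$ lies within the storage limits, $d\hat x_e/dt=\mu_e^{\rm in}-\mu_e^{\rm out}$, (10) holds, and $\mu_o^{\rm out}\le f_o(S,X_o)$. Then, over that interval,*
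$$\int q_o^{\rm out}\,dt\ge\int\mu_o^{\rm out}\,dt-B.$$

We have $\mu_o^{\rm out}\le\theta F_{So}$ with $\theta<1$, and at most $T$ units leave the origin link in one cycle. So there is a constant $x_0$ such that the condition on $f_o$ holds throughout every cycle that starts with $X_o\ge x_0$. In such a cycle, the outflow of the origin link is at least
$$D:=\mathbf 1_{\rm good}\int\mu_o^{\rm out}\,dt-B.$$

In both cases $B\le18\theta WN$. By (6) and (9), the stationary mean of $D$ satisfies
$$
\mathbb ED\ge\theta T(\tilde C-\delta)-B\ge\theta T\tilde C\Big(1-2N\delta-\frac{36WN^2}T\Big)\ge\theta T\tilde C(1-0.7\varepsilon).
$$
The mean real duration of a cycle is $T/\bar\psi$. The ratio of these two means is at least $\theta(1-0.7\varepsilon)C$. This is at least $(1-\varepsilon)C$ in case (a), and at least $(1-\varepsilon)C/K$ in case (b).

*Step 3: Stability.* Let $\alpha$ be smaller than this ratio. For cycle $k$, put $\xi_k=\alpha\cdot(\text{duration})-D$. This is a bounded function of the mode path in that cycle, with negative stationary mean.

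The modes at the starts of cycles form an ergodic finite chain. Hence there is $M$ such that $\mathbb E[\xi_1+\dots+\xi_M\mid S(0)=s]\le-1$ for all $s$.

Let $\bar X_k$ be the value of $X_o$ after $kM$ cycles. Its increments are bounded. When $\bar X_k\ge x_0+MT$, their conditional mean is at most $-1$. So, for some constant $c$,
$$\mathbb E[\bar X_{k+1}^2-\bar X_k^2\mid\text{past}]\le-2\bar X_k+c.$$
Summing over $k$ bounds the limiting average of $\mathbb E\bar X_k$ by $c/2$, for every initial condition. Cycle durations lie between two positive constants, and all other links have finite storage. This proves (2). ∎

## 5. Concluding remarks

For acyclic networks with observed Markovian disruptions and concave flows, one linear program determines the optimal throughput up to a factor $N^{o(1)}$. Without concavity, the same program determines the achievable throughput up to an $N^{o(1)}$ enlargement of storage and an arbitrarily small fixed relative loss.

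Three limitations remain. First, our constants are very large, so Theorem 3 describes scaling and does not give a practical safety factor. Second, the worst flow–cut gap is only known to lie between $\Omega(\log N/\log\log N)$ and $\exp(O(\sqrt{\log N\log\log N}))$. We do not know whether it is polylogarithmic, or whether the storage ratio can be removed from Theorem 3. Third, (P) lists every mode, so it is exponentially large when many links fail independently. A compact version for that case would be useful.

## Appendices

### A. Proof of Lemma 1

*Step 1: The extension is a schedule.* By (7), $w$ stays between the smallest and largest of $1$ and the entries of $z^k$. Hence $Y'>0$. Also
$$\frac d{dt}(Y_ew_e)=\sum_i\phi_{ie}w_i-\phi_e^{\rm out}w_e,$$
and $Y'=(H+v(S_k))z^k=Z^k$ at the start of the block. So $Y'$ is continuous and (S1) holds.

Equation (7) is linear and preserves nonnegativity. For block $k$, which covers $[(k-1)T,kT]$, we can therefore write
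$$
Z_j^k=H_jz_j^{k-1}+\sum_{i\in\mathcal E'}a_{ij}^kz_i^{k-1}+a_{oj}^k.\tag{11}
$$
The coefficients $a^k\ge0$ depend only on the mode path in that block. Here $a_{ij}^k$ is the mass of the inner schedule that starts in $i$, or enters from $o$, and ends in $j$.

Let $a_{id}^k\ge0$ be the mass that starts in $i\in\mathcal E'$ and exits, and put $a_{od}^k=0$. Let $Y^k$ be the final content of the inner schedule in block $k$. Conservation of mass, the solution $w\equiv1$ of (7), and (6) give
$$
\sum_{j\in\mathcal E'\cup\{d\}}a_{ij}^k=v_i(S_{k-1}),\qquad\sum_{i\in\mathcal E'\cup\{o\}}a_{ij}^k=Y_j^k,\qquad\sum_ja_{oj}^k\le T,\tag{12}
$$
where the first identity is for $i\in\mathcal E'$ and the second for $j\in\mathcal E'$.

Suppose that $\mathbb E[z^{k-1}\mid S_{k-1}]=\mathbf 1$. Given $S_{k-1}$, block $k$ is independent of $z^{k-1}$. Then (11), (12) and (S2) give
$$\mathbb E[Z^k\mid S_k]=H+\mathbb E[Y^k\mid S_k]=V(S_k).$$
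By induction, the extension satisfies (S2).

*Step 2: A backward representation.* Fix a link $e$ and an index $l\le W^2$. Let $\omega^l$ be the indicator vector of $e$, and set $\omega_o^k=\omega_d^k=0$. For $k=l,\dots,1$, define
$$
V_i(S_{k-1})\,\omega_i^{k-1}=H_i\omega_i^k+\sum_ja_{ij}^k\omega_j^k\qquad(i\in\mathcal E').\tag{13}
$$
By (12), this is an averaging step, so $0\le\omega^k\le1$. Pairing (11) with $\omega^k$ and iterating gives
$$
Z_e^l=\sum_iV_i(S_0)\omega_i^0+\sum_{k=1}^l\sum_ja_{oj}^k\omega_j^k.\tag{14}
$$

Put $g_i^k=(\omega_i^k)^{1+\gamma}$ and
$$
G_k=\sum_iV_i(S_k)g_i^k+(1-\gamma)\sum_{k'=k+1}^l\sum_ja_{oj}^{k'}g_j^{k'}.
$$
Then $G_l=V_e(S_l)$, and $G_k>0$ because $\omega_e^k>0$. Both $g^k$ and $G_k$ are measurable with respect to $\mathcal F_k$, the $\sigma$-field of the mode path from time $kT$ onward.

*Step 3: Dissipation.* Fix $k$, and abbreviate $a=a^k$, $g=g^k$, $g'=g^{k-1}$, $G=G_k$. Define
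$$
\Delta=\sum_{j\in\mathcal E'}g_j\big(Y_j^k-v_j(S_k)\big),\qquad
\mathcal D=\sum_{i,j}a_{ij}\big(\sqrt{g_i}-\sqrt{g_j}\big)^2.
$$
The double sum includes $i=o$ and $j=d$.

For $x,y\ge0$ we have
$$
x^{1+\gamma}\ge y^{1+\gamma}+(1+\gamma)y^\gamma(x-y)+\gamma\big(x^{(1+\gamma)/2}-y^{(1+\gamma)/2}\big)^2.
$$
This is the refined Young inequality of [13]. After expansion it reads
$$(1-\gamma)x^{1+\gamma}+2\gamma(xy)^{(1+\gamma)/2}\ge(1+\gamma)xy^\gamma,$$
which is the weighted AM–GM inequality.

Apply it with $y=\omega_i^{k-1}$, and sum with the weights in (13). The linear terms cancel, leaving
$$
\begin{aligned}
H_ig_i+\sum_ja_{ij}g_j-V_i(S_{k-1})g_i'
&\ge\gamma H_i\big(\sqrt{g_i}-\sqrt{g_i'}\big)^2+\gamma\sum_ja_{ij}\big(\sqrt{g_j}-\sqrt{g_i'}\big)^2\\
&\ge\frac\gamma2\sum_ja_{ij}\big(\sqrt{g_i}-\sqrt{g_j}\big)^2.
\end{aligned}
$$
The last step uses $H_i\ge2Wb_i\ge\sum_ja_{ij}$.

Now sum over $i\in\mathcal E'$ and use (12). The factor $1-\gamma$ in $G_{k-1}$ supplies the terms of $\mathcal D$ with $i=o$. We obtain
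$$
G_{k-1}\le G+\Delta-\frac\gamma2\mathcal D.\tag{15}
$$

*Step 4: Dissipation controls the fluctuation.* By (12),
$$
\Delta=\sum_{i,j}a_{ij}(g_j-g_i)+\sum_ig_i\big(m_i(S_{k-1})-m_i(S_k)\big).
$$
The second sum is at most $\sum_ib_ig_i\le G/W'$ in absolute value.

Suppose block $k$ is good, so that $Y^k\le3Wb$. Also $v\le2Wb$. By Cauchy–Schwarz, the square of the first sum is at most
$$
\mathcal D\cdot2\sum_{i,j}a_{ij}(g_i+g_j)\le10W\mathcal D\sum_ib_ig_i\le\frac{10\,\mathcal DG}{\rho}.
$$
Put $x=\Delta/(\gamma G)$. Since $\rho\ge40/\gamma^2$, on a good block
$$
x^2\le\frac{\mathcal D}{2G}+\frac2{(\gamma W')^2}.
$$

On every block, good or not, $Y^k\ge0$ gives $x\ge-2/(\gamma\rho)\ge-1/2$. For such $x$ we have $e^{x-x^2}\le1+x$. Together with (15), this yields
$$
\mathbf 1_{\{\text{block }k\text{ good}\}}\Big(\frac{G_{k-1}}{G}\Big)^{1/\gamma}
\le\mathbf 1_{\{\text{block }k\text{ good}\}}\,e^{x-\mathcal D/(2G)}
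\le(1+x)\,e^{2/(\gamma W')^2}.\tag{16}
$$

By the Markov property and (S2), $\mathbb E[Y^k\mid\mathcal F_k]=v(S_k)$. Hence $\mathbb E[x\mid\mathcal F_k]=0$. Let $\mathcal G$ be the event that all $W^2$ blocks are good. Taking conditional expectations in (16) for $k=1,\dots,l$ in turn gives
$$
\mathbb E\big[\mathbf 1_{\mathcal G}(G_0/G_l)^{1/\gamma}\big]\le e^{2l/(\gamma W')^2}\le e^{2/(\gamma\rho)^2}\le2.
$$
By Markov's inequality,
$$
\Pr\big(\mathcal G\cap\{G_0>e^\eta G_l\}\big)\le2e^{-\eta/\gamma}=2e^{-L}.\tag{17}
$$

*Step 5: Accuracy.* For $\omega\in[0,1]$ we have $\omega\le e^\eta\omega^{1+\gamma}+e^{-L}$, as one sees by separating the cases $\omega\ge e^{-L}$ and $\omega<e^{-L}$. Insert this in (14), and use $\sum_iV_i\le2W'N$ and (12):
$$
Z_e^l\le\frac{e^\eta}{1-\gamma}G_0+e^{-L}(2W'N+W^2T).
$$
Divide by $G_l=V_e(S_l)\ge W'$. If $G_0\le e^\eta G_l$, then
$$z_e^l\le\frac{e^{2\eta}}{1-\gamma}+\eta\le e^{5\eta}.$$

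By (17) and a union bound, with probability at least $1-W^2(\delta+2ne^{-L})$, all blocks are good and all $z_e^l\le e^{5\eta}$. On this event $w\le e^{5\eta}$ throughout. Then (8) gives
$$\phi'\le e^{5\eta}\kappa\,\tilde u(S),\qquad Y'\le e^{5\eta}(W'+2W)b\le3W'b.\qquad∎$$

### B. Proof of Lemma 2

This is a one-sided form of the contraction argument in [2]. Let $t_0$ be the start of the interval, and put
$$
\Psi(t)=\sum_{e\in\mathcal E'}(X_e-\hat x_e)^++\int_{t_0}^t(\mu_o^{\rm out}-q_o^{\rm out})\,d\tau.
$$
Let $\chi_e=\mathbf 1_{\{X_e>\hat x_e\}}$ for $e\in\mathcal E'$, with $\chi_o=1$ and $\chi_d=0$. Almost everywhere,
$$
\dot\Psi=\sum_{(i,j)}(\mu_{ij}-q_{ij})(\chi_i-\chi_j).
$$

If $\chi_i=0$ and $\chi_j=1$, then $j\ne d$, so $q_{ij}\le\mu_{ij}$ and the term is nonpositive.

If $\chi_i=1$ and $\chi_j=0$, the hypotheses and monotonicity give $f_i(S,X_i)\ge\mu_i^{\rm out}$. When $j\ne d$, they also give $r_j(S,X_j)\ge\mu_j^{\rm in}$. By (1), $q_{ij}\ge\mu_{ij}$, so this term is nonpositive too.

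Hence $\Psi(t)\le\Psi(t_0)\le B$, which proves the claim. ∎
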